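# MONOTONE CONNECTIONS IN BOUNDED SOLUTION SETS OF $P_0$ COMPLEMENTARITY PROBLEMS AND THE LIMITS OF TIKHONOV REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A monotone complementarity problem has a convex solution set, and Tikhonov regularization selects its element of least norm. We ask what remains of these facts for a continuous $P_0$-function with a nonempty and bounded solution set. We show that any two solutions are joined by a continuum of solutions along which one coordinate is monotone and nonconstant. Similarly, every solution can be reached from every accumulation point of the regularized trajectory with one coordinate nondecreasing. One consequence is that deleting a solution leaves at most $3^n-1$ components, and this bound is attained. Among compact sets on which no coordinate is constant along a nontrivial connected subset, we determine exactly which are solution sets and which of their points can be limits.

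**Key Words:** Nonlinear complementarity problem, $P_0$-function, Tikhonov regularization, solution set, degree theory.

## 1 Introduction

Given a continuous function $F:\mathbb R^n\to\mathbb R^n$, the *nonlinear complementarity problem* NCP($F$) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 .$$

We denote its solution set by $\mathcal S$. *Tikhonov regularization* replaces $F$ by $F_\varepsilon(x):=F(x)+\varepsilon x$ and follows the solution $x(\varepsilon)$ of NCP($F_\varepsilon$) as $\varepsilon\downarrow0$. If $F$ is monotone and $\mathcal S\neq\emptyset$, two classical facts describe the outcome:

(a) The set $\mathcal S$ is convex.

(b) The trajectory $x(\varepsilon)$ converges to the element of least Euclidean norm in $\mathcal S$. In particular, its limit depends on $F$ only through $\mathcal S$.

Facchinei and Kanzow [4] showed that the method still works for a continuously differentiable $P_0$-function, provided that $\mathcal S$ is nonempty and bounded. They observed that (a) is then lost, and they asked for a description of the limit points. To our knowledge, the general substitutes obtained so far are the connectedness of $\mathcal S$ [3, 5, 7] and the weak Pareto minimality of the limit points [11]; see also [12].

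Convexity, however, says more than connectedness: it restricts the way in which $\mathcal S$ lies in $\mathbb R^n$. This suggests a question which does not seem to have been raised. *Which shapes can $\mathcal S$ have, and what does the shape alone reveal about the limit of $x(\varepsilon)$?*

Our answer is that the pattern in the definition of a $P_0$-function, one good coordinate for each pair of points, reappears in the geometry of $\mathcal S$. For a continuous $P_0$-function with a nonempty and bounded solution set, we prove the following.

(a′) Any two distinct solutions are joined by a continuum of solutions along which some coordinate is monotone and nonconstant.

(b′) Every accumulation point of $x(\varepsilon)$ is joined to every other solution by a continuum of solutions along which some coordinate is nondecreasing.

Statement (a′) already excludes a planar polygonal arc with three edges. Statement (b′) can force the whole trajectory to converge to a point determined by $\mathcal S$, even if there are infinitely many Pareto minimal solutions.

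Section 2 makes the notion of a monotone connection precise. Section 3 contains the main tool, a regularization whose centre varies with the point. We deduce (a′) in Section 4 and (b′) in Section 5. Section 6 contains converse results for two classes of sets. For compact sets on which no coordinate is constant along a nontrivial connected subset, we characterize both the solution sets and the possible limits. For compact convex sets in the open positive orthant, we characterize the possible accumulation points. Some open questions are collected in Section 7.

## 2 Preliminaries

We write $t^+:=\max\{t,0\}$ and $e:=(1,\dots,1)^T$. Inequalities, minima and signs of vectors are understood componentwise. For a compact set $\mathcal S$, let $\mathcal S_\delta:=\{x\mid \operatorname{dist}(x,\mathcal S)<\delta\}$. A *continuum* is a nonempty compact connected set. Every uniformly bounded sequence of continua has a subsequence converging to a continuum in the Hausdorff metric.

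**Definition 2.1** *A function $F$ with values in $\mathbb R^n$ is*

*(a) a $P_0$-function if any two distinct points $x,y\in\mathbb R^n$ admit an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)[F_i(x)-F_i(y)]\ge0$;*

*(b) a $P$-function on a set $B$ if any two distinct points $x,y\in B$ admit an index $i$ with $(x_i-y_i)[F_i(x)-F_i(y)]>0$;*

*(c) locally a $P$-function on an open set $U$ if it is a $P$-function on some ball around each point of $U$.*

Most of our results use the following assumption.

**(A)** *$F$ is a continuous $P_0$-function, and the solution set $\mathcal S$ of NCP($F$) is nonempty and bounded.*

The results that we are going to strengthen are as follows.

**Theorem 2.2** *Suppose that (A) holds. Then*

*(a) $\mathcal S$ is connected;*

*(b) NCP($F_\varepsilon$) has a unique solution $x(\varepsilon)$ for each $\varepsilon>0$, and $\operatorname{dist}(x(\varepsilon),\mathcal S)\to0$ as $\varepsilon\downarrow0$;*

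*(c) every accumulation point $p$ of $x(\varepsilon)$ for $\varepsilon\downarrow0$ is weakly Pareto minimal, i.e., no $y\in\mathcal S$ satisfies $y<p$.*

Parts (a) and (b) were proved in [3] and [4] for continuously differentiable $F$, and in [5] and [10] for continuous $F$. Part (c) is due to Sznajder and Gowda [11].

Two solutions cannot always be joined by a path of solutions.

**Example 2.3** Let $\omega(t):=(t-3)^+-(1-t)^+$ and

$$F_1(x):=\omega(x_1),\qquad F_2(x):=\omega(x_2)+(x_1-1)^+\Big(x_2-2-\sin\frac1{x_1-1}\Big),$$

where the last term is $0$ for $x_1=1$. This is a continuous $P_0$-function: take $i=1$ in Definition 2.1 (a) if $x_1\neq y_1$, and $i=2$ otherwise. The solution set is the union of $\{1\}\times[1,3]$ and the graph of $2+\sin(1/(x_1-1))$ over $(1,3]$. It is not path-connected.

We therefore allow paths to leave $\mathcal S$ by an arbitrarily small amount.

**Definition 2.4** *Let $\mathcal S\subset\mathbb R^n$ be compact and $a,b\in\mathcal S$. We write $a\nearrow_i b$ if, for every $\delta>0$, there is a continuous path $\gamma:[0,1]\to\mathcal S_\delta$ from $a$ to $b$ whose component $\gamma_i$ is nondecreasing.*

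A stronger notion, in which all coordinates are monotone along a path, is familiar in approximation theory, see [1]. The next lemma expresses our relation inside $\mathcal S$.

**Lemma 2.5** *Suppose that $a\nearrow_i b$.*

*(a) There is a continuum $\Gamma\subset\mathcal S\cap\{x\mid a_i\le x_i\le b_i\}$ containing $a$ and $b$ such that $\Gamma\cap\{x\mid\alpha\le x_i\le\beta\}$ is a continuum whenever $a_i\le\alpha\le\beta\le b_i$.*

*(b) If $\mathcal S$ is a union of $m$ compact convex sets, then $\mathcal S$ contains a polygonal path from $a$ to $b$ with at most $m$ edges along which $x_i$ is nondecreasing.*

**Proof.** (a) Let $\gamma^k$ be a path as in Definition 2.4 for $\delta=1/k$. A subsequence of the images converges to a continuum $\Gamma\subset\mathcal S\cap\{a_i\le x_i\le b_i\}$ containing $a$ and $b$. The section $\Gamma':=\Gamma\cap\{\alpha\le x_i\le\beta\}$ is nonempty and compact.

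Let $y,z\in\Gamma'$ and choose points $y^k\to y$ and $z^k\to z$ on $\gamma^k$. On the piece of $\gamma^k$ between them, $x_i$ stays between $y_i^k$ and $z_i^k$. A subsequence of these pieces thus converges to a continuum in $\Gamma'$ containing $y$ and $z$. Hence $\Gamma'$ is connected.

(b) Fix $\delta$ and a corresponding path $\gamma$. It is covered by the closed $\delta$-neighbourhoods $C_1,\dots,C_m$ of the given convex sets. Put $s_0:=0$. If $s_j<1$, let $s_{j+1}$ be the largest $s$ such that $\gamma(s_j)$ and $\gamma(s)$ lie in a common set $C_l$.

Since the cover is finite and closed, $s_{j+1}>s_j$. The set used in this step contains no $\gamma(s)$ with $s>s_{j+1}$, so it is not used again. After at most $m$ steps we therefore reach $s=1$. Each edge of the polygon through the points $\gamma(s_j)$ lies in some $C_l$, and $x_i$ is nondecreasing along the polygon. Now let $\delta\to0$ along a sequence for which the list of indices $l$ is constant and the vertices converge. □

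## 3 Regularization with a Moving Centre

The main theorem of this section rests on three lemmas. The first is a degree argument of the kind used in [3, 5]; see [8] for the properties of the degree. What matters here is that it needs the $P$-property only locally.

**Lemma 3.1** *Suppose that (A) holds, and let $U\supset\mathcal S$ be open and bounded. Then there is an $\eta>0$ with the following property. If $g:\bar U\to\mathbb R^n$ is continuous, $\|g(x)\|_\infty<\eta$ on $\bar U$, and $F+g$ is locally a $P$-function on $U$, then NCP($F+g$) has exactly one solution in $U$.*

**Proof.** The solutions in question are the zeros of $R_g(x):=\min\{x,F(x)+g(x)\}$. Put $\eta:=\min_{\partial U}\|R_0\|_\infty>0$. Since $\|R_{tg}(x)-R_0(x)\|_\infty\le\|g(x)\|_\infty$ for $t\in[0,1]$, the homotopy $R_{tg}$ has no zero on $\partial U$. Thus

$$\deg(R_g,U,0)=\deg(R_0,U,0).$$

The minimum of two numbers increases strictly when both of them do. Hence $R_g$ is a $P$-function on every set on which $F+g$ is one. If $z\in U$ is a zero of $R_g$, each $x\ne z$ near $z$ therefore has an index $i$ with $(x_i-z_i)R_{g,i}(x)>0$. It follows that

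$$(1-t)R_g(x)+t(x-z)\neq0\qquad\text{for all }t\in[0,1].$$

So $z$ is an isolated zero of index $1$. Consequently, the number of zeros of $R_g$ in $U$ equals $\deg(R_0,U,0)$ for every admissible $g$.

To find this number, take $a\in\mathcal S$ and $g(x):=\varepsilon(x-a)$ with a small $\varepsilon>0$. Then $F+g$, and hence $R_g$, is a $P$-function on all of $\mathbb R^n$. Thus $a$ is the only zero. □

For a *centre* $u\in\mathbb R^n$ and $\varepsilon>0$, the function $F(x)+\varepsilon(x-u)$ is a $P$-function on $\mathbb R^n$. The corresponding complementarity problem thus has at most one solution, which we denote by $x(\varepsilon,u)$. Clearly

$$x(\varepsilon,0)=x(\varepsilon),\qquad x(\varepsilon,u)=u\quad\text{for }u\in\mathcal S. \tag{1}$$

The second lemma is a routine variant of Theorem 2.2 (b).

**Lemma 3.2** *Suppose that (A) holds. Let $C\subset\mathbb R^n$ be compact and $\delta>0$. For all sufficiently small $\varepsilon>0$, the mapping $u\mapsto x(\varepsilon,u)$ is defined and continuous on $C$, with values in $\mathcal S_\delta$.*

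**Proof.** Existence in $\mathcal S_\delta$ follows from Lemma 3.1 with $U=\mathcal S_\delta$ and $g(x)=\varepsilon(x-u)$. If $u^k\to u$ in $C$, every accumulation point of the bounded sequence $\{x(\varepsilon,u^k)\}$ solves the problem with centre $u$, and so equals $x(\varepsilon,u)$. □

The third lemma turns the absence of a monotone connection into a separating function. This function rises from $a$ to $b$, although locally it is a nonincreasing function of $x_i$ alone.

**Lemma 3.3** *Let $\mathcal S$ be compact and $a,b\in\mathcal S$, and suppose that $a\nearrow_i b$ does not hold. Then there are a $\delta>0$ and a continuous function $\varphi:\mathcal S_\delta\to[0,1]$ such that*

*(a) $\varphi=0$ near $a$ and $\varphi=1$ near $b$;*

*(b) $\varphi(y)\le\varphi(x)$ whenever $x_i\le y_i$ and $x,y$ lie in a common ball contained in $\mathcal S_\delta$.*

**Proof.** Define the *descent* of a polygonal path with vertices $z^0,\dots,z^m$ as $\sum_{k=1}^m(z_i^{k-1}-z_i^k)^+$. Let $d_\delta(x)$ be the infimum of the descents of all polygonal paths in $\mathcal S_\delta$ from $a$ to $x$, with $\inf\emptyset=+\infty$.

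We claim that $d_\delta(b)>0$ for some $\delta>0$. Assume not. Every path from $a$ to $b$ has descent at least $a_i-b_i$, so $a_i\le b_i$. Given $\delta$, choose a polygonal path $\gamma$ in $\mathcal S_\delta$ from $a$ to $b$ with descent $D<\delta$, and replace its $i$th component by

$$\tilde\gamma_i(t):=\min\Big\{b_i,\ \max_{s\le t}\gamma_i(s)\Big\}.$$

This function is continuous and nondecreasing, and runs from $a_i$ to $b_i$. We have $\gamma_i(s)\le\gamma_i(t)+D$ for $s\le t$, and $b_i\ge\gamma_i(t)-D$. Hence $|\tilde\gamma_i(t)-\gamma_i(t)|\le D$, and the new path lies in $\mathcal S_{2\delta}$. As $\delta$ was arbitrary, we obtain the contradiction $a\nearrow_i b$.

Now fix $\delta>0$ and $\kappa>0$ with $d_\delta(b)\ge3\kappa$, and put $h:=\min\{d_\delta,3\kappa\}$. Let $x,y$ lie in a ball contained in $\mathcal S_\delta$. Appending the segment from $x$ to $y$ to a path shows that

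$$h(y)\le h(x)+(x_i-y_i)^+ .$$

Thus $h$ is continuous and has property (b). Since $h(a)=0$ and $h(b)=3\kappa$, the function $\varphi:=\min\{1,(h/\kappa-1)^+\}$ has both properties. □

We can now compare the limits obtained from two different centres.

**Theorem 3.4** *Suppose that (A) holds. Let $u,v\in\mathbb R^n$ and $\varepsilon_k\downarrow0$, and assume that*

$$x(\varepsilon_k,u)\to a,\qquad x(\varepsilon_k,v)\to b,\qquad a\ne b.$$

*Then $a,b\in\mathcal S$, and there is an index $i$ such that either $u_i<v_i$ and $a\nearrow_i b$, or $v_i<u_i$ and $b\nearrow_i a$.*

**Proof.** Lemma 3.2 gives $a,b\in\mathcal S$. Assume that there is no such index. We define a moving centre $c(x)$ componentwise.

- If $u_i<v_i$, take $\varphi_i$ from Lemma 3.3 for the pair $(a,b)$ and put $c_i:=u_i+(v_i-u_i)\varphi_i$.
- If $v_i<u_i$, take $\varphi_i$ from Lemma 3.3 for the pair $(b,a)$ and put $c_i:=v_i+(u_i-v_i)\varphi_i$.
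- If $u_i=v_i$, put $c_i:=u_i$.

All these functions are defined on a common set $\mathcal S_\delta$. Let $U:=\mathcal S_{\delta/2}$. Then $c$ is continuous on $\bar U$, equals $u$ near $a$, and equals $v$ near $b$. Consider

$$G^k(x):=F(x)+\varepsilon_k\,(x-c(x)).$$

Let $x\ne y$ lie in a ball contained in $U$, and let $i$ be an index given by the $P_0$-property of $F$. Lemma 3.3 (b) yields $(x_i-y_i)[c_i(x)-c_i(y)]\le0$. Therefore

$$(x_i-y_i)[G^k_i(x)-G^k_i(y)]\ \ge\ \varepsilon_k(x_i-y_i)^2>0 .$$

So $G^k$ is locally a $P$-function on $U$. By Lemma 3.1, NCP($G^k$) has exactly one solution in $U$ for all large $k$.

On the other hand, for large $k$ the points $x(\varepsilon_k,u)$ and $x(\varepsilon_k,v)$ are distinct and lie in $U$, and $c$ takes the values $u$ and $v$ at them, respectively. Both points then solve NCP($G^k$), a contradiction. □

## 4 Shape of the Solution Set

Taking two solutions as centres, we obtain our substitute for convexity.

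**Theorem 4.1** *Suppose that (A) holds, and let $a,b\in\mathcal S$ be distinct. Then there is an index $i$ such that either $a_i<b_i$ and $a\nearrow_i b$, or $b_i<a_i$ and $b\nearrow_i a$.*

**Proof.** In view of (1), apply Theorem 3.4 with $u=a$ and $v=b$. □

By Lemma 2.5 (a), this contains Theorem 2.2 (a). Boundedness cannot be dropped: the solution set for the $P_0$-function $F(x)=(0,-(x_1-1)^2(x_1-2)^2)^T$ consists of two parallel rays.

In the affine case, the connection can be chosen polygonal.

**Corollary 4.2** *Let $F(x)=Mx+q$ with a $P_0$-matrix $M$, and let $\mathcal S$ be bounded. Then any two distinct solutions are joined by a polygonal path of solutions with at most $2^n$ edges along which some coordinate is monotone and nonconstant.*

**Proof.** Choosing, for each $i$, one of the equations $x_i=0$ and $F_i(x)=0$ represents $\mathcal S$ as a union of at most $2^n$ polytopes. Apply Theorem 4.1 and Lemma 2.5 (b). □

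**Example 4.3** Consider the polygonal arc in $\mathbb R^2_+$ with consecutive vertices $(2,1)$, $(1,2)$, $(3,4)$, $(4,3)$. Every path in it between the two ends visits $(1,2)$, so $x_1$ is not monotone along the path. It also visits $(3,4)$, so neither is $x_2$. By Theorem 4.1 and Lemma 2.5 (b), this arc is not the solution set for any continuous $P_0$-function. No topological invariant can detect this, since the arc is homeomorphic to a segment.

Theorem 4.1 nevertheless has topological consequences. A convex set falls into at most two pieces when a point is deleted. The corresponding number in our setting is $3^n-1$.

**Corollary 4.4** *Suppose that (A) holds, and let $p\in\mathcal S$. Any two solutions $a,b\ne p$ with $\operatorname{sign}(a-p)=\operatorname{sign}(b-p)$ lie in a continuum contained in $\mathcal S\setminus\{p\}$. In particular, $\mathcal S\setminus\{p\}$ has at most $3^n-1$ connected components.*

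**Proof.** Let $a\ne b$. By Theorem 4.1 we may assume that $a_i<b_i$ and $a\nearrow_i b$. Since $a_i-p_i$ and $b_i-p_i$ have the same sign, $p_i\notin[a_i,b_i]$. The continuum of Lemma 2.5 (a) therefore avoids $p$. Finally, there are $3^n-1$ nonzero sign vectors. □

Thus a star with infinitely many arms is not homeomorphic to a bounded $P_0$ solution set in any dimension. The bound is attained by a $C^\infty$ function.

**Example 4.5** Let $\theta(t):=\exp(-1/t)$ for $t>0$ and $\theta(t):=0$ otherwise. With $z:=x-2e$, put

$$F_i(x):=z_i\Big[\theta(z_i^2-1)+\sum_{j\ne i}z_j^2\,\theta(z_i^2-z_j^2)\Big].$$

We have $\partial F_i/\partial x_i\ge0$, and $\partial F_i/\partial x_j=0$ if $j\neq i$ and $|z_j|\ge|z_i|$. Ordering the indices by $|z_i|$ makes $F'(x)$ triangular with a nonnegative diagonal. Every Jacobian is therefore a $P_0$-matrix, which implies that $F$ is a $P_0$-function [9, Corollary 5.3].

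If $x_i=0$, then $F_i(x)<0$, so every solution is a zero of $F$. Moreover, $F(x)=0$ holds precisely when all nonzero $|z_i|$ are equal and at most $1$. Hence $\mathcal S$ is the union of the segments from $2e$ to $2e+s$, where $s\in\{-1,0,1\}^n\setminus\{0\}$. Deleting $2e$ leaves $3^n-1$ components.

## 5 Limit Points of the Trajectory

The following notion depends only on the set $\mathcal S$.

**Definition 5.1** *A point $p$ of a compact set $\mathcal S\subset\mathbb R^n_+$ is an* initial point *of $\mathcal S$ if every $y\in\mathcal S\setminus\{p\}$ admits an index $i$ with $y_i>0$ and $p\nearrow_i y$.*

**Theorem 5.2** *Suppose that (A) holds. Then every accumulation point of $x(\varepsilon)$ for $\varepsilon\downarrow0$ is an initial point of $\mathcal S$.*

**Proof.** Let $x(\varepsilon_k)\to p$, so that $p\in\mathcal S$, and let $y\in\mathcal S\setminus\{p\}$. Apply Theorem 3.4 with $u=0$ and $v=y$. Its second alternative is impossible because $y\ge0$. □

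Since $p\nearrow_i y$ implies $p_i\le y_i$, this contains Theorem 2.2 (c). It also gives a convergence criterion which involves only the shape of $\mathcal S$ near one point.

**Corollary 5.3** *Suppose that (A) holds. Assume that $p\in\mathcal S$ has a neighbourhood in which every solution $y\neq p$ satisfies $y_i>p_i$ for all $i$ with $p_i>0$. Then $\lim_{\varepsilon\downarrow0}x(\varepsilon)=p$.*

**Proof.** The trajectory is bounded for small $\varepsilon$. Suppose that it has an accumulation point $a\ne p$. By Theorem 5.2, $a\nearrow_i p$ for some $i$ with $p_i>0$. Lemma 2.5 (a) gives a continuum in $\mathcal S\cap\{x_i\le p_i\}$ containing $a$ and $p$. This continuum has points other than $p$ arbitrarily close to $p$, contrary to the assumption. □

**Example 5.4** Let $\mathcal S$ be the polygonal arc with vertices $(1,4)$, $(2,5)$, $(3,0)$. It is a $P_0$ solution set by Proposition 6.1 below. Every point of the second edge with $x_2<4$ is Pareto minimal, and one of them, $(75/26,15/26)$, is the solution of least norm. Nevertheless, Corollary 5.3 shows that $x(\varepsilon)\to(1,4)$ for *every* continuous $P_0$-function with this solution set.

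## 6 Converse Results

We call a compact set *transversal* if its intersection with every hyperplane $\{x_i=t\}$ is totally disconnected. An example is a finite union of segments, none of which is parallel to a coordinate hyperplane.

By a *tree* we mean a homeomorphic image of a finite connected graph without cycles, possibly a single point. The unique arc between two points $p,q$ of a tree is denoted by $[p,q]$. A tree in $\mathbb R^n$ is *coordinate-monotone* if along each of its arcs some coordinate is strictly monotone. The coordinate may depend on the arc.

We first show that every such tree is a solution set.

**Proposition 6.1** *Let $T\subset\mathbb R^n_+$ be a coordinate-monotone tree. Then $T$ is the solution set of NCP($F$) for some continuous $P_0$-function $F$. Suppose in addition that $r\in T$ is such that, for each $y\in T\setminus\{r\}$, some coordinate is strictly increasing along the arc from $r$ to $y$. Then $F$ can be chosen so that $x(\varepsilon)=r/(1+\varepsilon)$.*

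**Proof.** Fix any $r\in T$; for the second assertion, use the given point. We construct a retraction $\pi:\mathbb R^n\to T$ and put $F(x):=x-\pi(x)$. If $T=\{r\}$, the constant map will do. Otherwise, write $p\preceq q$ if $p\in[r,q]$, and let $L$ be the finite set of maximal elements of this order.

*Step 1: Maps into one branch.* For $\ell\in L$, let $I_\ell$ be the set of indices $i$ such that $x_i$ is strictly monotone on $[p,\ell]$ for some $p\prec\ell$. For $i\in I_\ell$, let $m_i^\ell$ be the least such $p$, and choose $\sigma_i^\ell=\pm1$ so that $\sigma_i^\ell x_i$ increases towards $\ell$. Since $T$ is coordinate-monotone, $m_i^\ell=r$ for at least one $i$.

Let $\pi_i^\ell(x)$ be the point of $[m_i^\ell,\ell]$ whose $i$th coordinate is closest to $x_i$. This map is continuous, and

$$m_i^\ell\prec p\preceq\pi_i^\ell(x)\ \Longrightarrow\ \sigma_i^\ell(x_i-p_i)\ge0, \tag{2}$$

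$$\pi_i^\ell(x)\preceq p\prec\ell\ \Longrightarrow\ \sigma_i^\ell(x_i-p_i)\le0. \tag{3}$$

Let $\pi^\ell(x)$ be the least of the points $\pi_i^\ell(x)$, $i\in I_\ell$. Then $\pi^\ell:\mathbb R^n\to[r,\ell]$ is continuous.

*Step 2: Two branches.* Suppose that $p=\pi^{\ell'}(x)$ and $q=\pi^\ell(y)$ are incomparable. We claim that

$$\sigma x_i\le\sigma p_i<\sigma q_i\le\sigma y_i\qquad\text{for some } i \text{ and some } \sigma=\pm1. \tag{4}$$

Let $m$ be the greatest common point of $[r,\ell']$ and $[r,\ell]$. Then $m\prec p$ and $m\prec q$, and the arc from $\ell'$ to $\ell$ passes through $p,m,q$ in this order. Choose $i$ and $\sigma$ so that $\sigma x_i$ is strictly increasing along it. Then $i\in I_\ell\cap I_{\ell'}$, both $m_i^\ell$ and $m_i^{\ell'}$ are $\preceq m$, and $\sigma_i^\ell=\sigma=-\sigma_i^{\ell'}$. Applying (2) on both branches gives (4).

For $x=y$, the inequalities (4) are impossible. Hence the points $\pi^\ell(x)$, $\ell\in L$, form a chain. Let $\pi(x)$ be its greatest element. Since $L$ is finite and the relation $\preceq$ is closed in $T\times T$, the map $\pi$ is continuous.

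*Step 3: $F$ is a $P_0$-function.* Let $x\ne y$, $p:=\pi(x)$ and $q:=\pi(y)$. If $p=q$, then $F(y)-F(x)=y-x$ and there is nothing to prove. Otherwise it suffices to verify (4), because (4) implies

$$\sigma(y_i-x_i)>0\qquad\text{and}\qquad\sigma[F_i(y)-F_i(x)]\ge0.$$

By Step 2 and symmetry, we may assume that $p\prec q$. Choose $\ell$ with $q=\pi^\ell(y)$, and then $i\in I_\ell$ with $\pi_i^\ell(x)=\pi^\ell(x)$. We obtain

$$m_i^\ell\preceq\pi_i^\ell(x)\preceq p\prec q\preceq\pi_i^\ell(y)\preceq\ell .$$

Now (2), (3) and the strict monotonicity of $x_i$ on $[m_i^\ell,\ell]$ give (4) with $\sigma=\sigma_i^\ell$.

*Step 4: The solution set.* Let $x\in T$. If $x\preceq\ell$, then $\pi_i^\ell(x)\succeq x$ for all $i\in I_\ell$, with equality when $m_i^\ell=r$. Thus $\pi^\ell(x)=x$, and there is at least one such $\ell$. For every other $\ell$, the point $\pi^\ell(x)$ is not $\succeq x$. Hence $\pi(x)=x$, and $T$ is the fixed point set of $\pi$.

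Since $\pi\ge0$, we have $\min\{x,F(x)\}=x-\pi(x)$ for all $x\in\mathbb R^n$. Therefore the solution set is $T$.

Under the additional assumption, every $\ell$ has an index $i$ with $m_i^\ell=r$ and $\sigma_i^\ell=1$. Then $\pi(x)=r$ for all $x\le r$, so $F_\varepsilon(r/(1+\varepsilon))=0$. □

For transversal sets we can now answer both parts of our question completely.

**Theorem 6.2** *Let $\mathcal S\subset\mathbb R^n_+$ be nonempty, compact and transversal.*

*(a) $\mathcal S$ is the solution set of NCP($F$) for some continuous $P_0$-function $F$ if and only if it is a coordinate-monotone tree. In this case it has at most $2^n$ end points.*

*(b) If $\mathcal S$ is such a tree, the following are equivalent for $p\in\mathcal S$:*

- *(i) $p$ is an initial point of $\mathcal S$;*
- *(ii) $p=\lim_{\varepsilon\downarrow0}x(\varepsilon)$ for some continuous $P_0$-function with solution set $\mathcal S$;*
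- *(iii) $p$ is an accumulation point of $x(\varepsilon)$, $\varepsilon\downarrow0$, for some such function.*

**Proof.** We begin with an observation. Let $a\ne b$ and $a\nearrow_i b$, and take $\Gamma$ from Lemma 2.5 (a). By transversality, each section $\Gamma\cap\{x_i=t\}$, $a_i\le t\le b_i$, is a single point. Hence $x_i$ maps $\Gamma$ homeomorphically onto the interval $[a_i,b_i]$. So $\Gamma$ is an arc from $a$ to $b$ along which $x_i$ is strictly increasing.

(a) Sufficiency is Proposition 6.1. For necessity, let $\mathcal S$ be a solution set with more than one point. By Theorem 4.1 and the observation, any two of its points are joined by an arc in $\mathcal S$ with a strictly monotone coordinate.

We next show that $\mathcal S$ contains no simple closed curve $K$. The argument is of a classical type, cf. [2]. The boundary of a box meets $\mathcal S$ in a finite union of compact totally disconnected sets, hence in a set of dimension at most $0$. Thus $\dim\mathcal S\le1$. On such a space, every continuous map from a closed subset to the unit circle extends to the whole space [6, Theorem VI 4].

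A homeomorphism from $K$ onto the circle therefore extends to $\mathcal S$. By Tietze's theorem and normalization, it extends further to a circle-valued map $f$ on some $\mathcal S_\delta$. By Lemma 3.2 and (1), for small $\varepsilon$ the map $u\mapsto f(x(\varepsilon,u))$ extends the homeomorphism continuously to the convex hull of $\mathcal S$. The homeomorphism would then be null-homotopic, which is impossible.

Consequently, arcs in $\mathcal S$ are determined by their ends, and each of them has a strictly monotone coordinate. Fix $r\in\mathcal S$ and write $p\preceq q$ if $p\in[r,q]$.

Every chain has an upper bound. Indeed, the arcs from $r$ to its members are nested, so one of the finitely many functions $\pm x_i$ is strictly increasing on all of them. Their union is then a curve parametrized by $x_i$ over a bounded interval. If the interval is closed, the end of the curve is an upper bound. If it is half-open, the limit set at the open end is a continuum in $\mathcal S$ on which $x_i$ is constant. This is a single point, and it is an upper bound. By Zorn's lemma, $\mathcal S$ is the union of the arcs $[r,\ell]$ with $\ell$ maximal.

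For maximal $\ell$, put $s_i(\ell):=-1$ if $x_i$ is strictly decreasing towards $\ell$ on some final subarc of $[r,\ell]$, and $s_i(\ell):=1$ otherwise. If $\ell\neq\ell'$ are maximal, the arc $[\ell,\ell']$ contains final subarcs of both $[r,\ell]$ and $[r,\ell']$. A coordinate $x_i$ which is strictly monotone on it satisfies $s_i(\ell)\ne s_i(\ell')$. Hence there are at most $2^n$ maximal elements, and $\mathcal S$ is a tree. If $r$ is chosen not to be an end point, the maximal elements are exactly the end points.

(b) The implication (i) ⇒ (ii) follows from the observation and Proposition 6.1. The implication (ii) ⇒ (iii) is trivial, and (iii) ⇒ (i) is Theorem 5.2. □

The bound $2^n$ is attained by the union of the segments from $e$ to the vertices of $[0,2]^n$.

Theorem 5.2 is also exact for compact convex sets in the open positive orthant. There, segments provide the connections, so the initial points are simply the weakly Pareto minimal points.

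**Proposition 6.3** *Let $\mathcal S$ be a compact convex subset of the open positive orthant, and let $p$ be an initial point of $\mathcal S$. Then $p$ is an accumulation point of $x(\varepsilon)$, $\varepsilon\downarrow0$, for some continuous $P_0$-function with solution set $\mathcal S$.*

**Proof.** Put $x^k:=p-e/k$, where $k$ is large enough that $x^k>0$. Since no $y\in\mathcal S$ satisfies $y<p$, the point $x^k$ lies outside the closed convex set $\mathcal S+\mathbb R^n_+$. Hence there is a unit vector $w^k\ge0$ with

$$(w^k)^Tx^k<\beta_k:=\min_{y\in\mathcal S}(w^k)^Ty .$$

As $\mathcal S$ is bounded, a small perturbation allows us to assume that $w^k>0$. The function

$$H(x):=-\sum_k2^{-k}\big(\beta_k-(w^k)^Tx\big)^+w^k$$

is continuous and monotone, vanishes on $\mathcal S$, and satisfies $H(x^k)<0$.

Let $\Pi$ be the Euclidean projection onto $\mathcal S$ and $d(x):=\|x-\Pi(x)\|$. Since $0<d(x^k)\to0$, we can choose a continuous nondecreasing function $\rho$ on $[0,\infty)$, positive on $(0,\infty)$, such that

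$$G(x):=H(x)+\rho(d(x))\,(x-\Pi(x))$$

still satisfies $G(x^k)<0$ for all $k$. The added term is the gradient of the convex function $\int_0^{d(x)}t\rho(t)\,dt$. Thus $G$ is monotone, and it vanishes on $\mathcal S$.

For $x\notin\mathcal S$, the monotonicity of $H$ gives $G(x)^T(x-\Pi(x))>0$. A solution of NCP($G$), however, satisfies $G(x)^T(x-\Pi(x))=-G(x)^T\Pi(x)\le0$. So NCP($G$) has the solution set $\mathcal S$.

Along a subsequence, all the sequences $\{G_i(x^k)\}$ and $\{-x_i^k/k\}$ increase strictly to $0$. Choose increasing homeomorphisms $\psi_i$ of $\mathbb R$ with $\psi_i(0)=0$ and $\psi_i(G_i(x^k))=-x_i^k/k$ along this subsequence. Then $F_i:=\psi_i\circ G_i$ defines a continuous $P_0$-function with solution set $\mathcal S$, and $x(1/k)=x^k\to p$ along the subsequence. □

## 7 Final Remarks

For a continuous $P_0$-function with a nonempty and bounded solution set, convexity is replaced by the existence of a monotone coordinate between any two solutions. The role of the least-norm solution is taken by the initial points of $\mathcal S$.

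We have not characterized all bounded solution sets. The boundary of a square with sides parallel to the axes has the property in Theorem 4.1. It is not a solution set, however, because Lemma 3.2 and (1) show that a bounded solution set is contractible within each of its neighbourhoods. It would be interesting to find the further conditions that govern sets of dimension two and higher.

Nor do we prove that $x(\varepsilon)$ converges in general; Theorem 5.2 gives convergence when $\mathcal S$ has only one initial point. Finally, we do not know whether, beyond the two classes of Section 6, every initial point of a solution set is an accumulation point of the trajectory for some $P_0$-function with that solution set.
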